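# The Price of a Small Coverage Radius in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline RL with weak realizability and an additional covering distribution, in the model of Mao (2023). The existing guarantee is of order $N^{-1/4}$, and it requires coverage of every policy whose suboptimality is within a radius $\varepsilon_c\gtrsim N^{-1/4}$. Whether this requirement can be weakened was left open. We determine the minimax risk for every radius.

More generally, let $C(\varepsilon)$ bound the concentrability of the $\varepsilon$-optimal policies. At horizon $H$, the minimax risk is, up to constants, the $\lceil H/2\rceil$-th iterate from zero of the map $\varepsilon\mapsto\min\{1,\sqrt{C(\varepsilon)/N}\}$. At infinite horizon it is the fixed point of this map, up to a polylogarithmic factor. In particular, a radius below the target accuracy multiplies the sample complexity $\varepsilon^{-2}$ by $(\varepsilon/\varepsilon_c)^a$, where $a=0,\frac23,\frac67,\dots$ increases to $1$ with the horizon. Covering all exactly optimal policies gives no uniform finite-sample guarantee, even at horizon three and under Bellman completeness.

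## 1 Introduction and related works

Offline reinforcement learning (RL) asks for a good policy from logged transitions alone. A guarantee must assume something about what the data cover and something about what the function classes represent. Classical analyses require coverage of all policies together with Bellman completeness (Munos and Szepesvári, 2008).

On the side of *upper bounds*, several works need only partial coverage and *weak realizability*, meaning that each class contains one specific function. They use an action gap, a margin or regularization (Chen and Jiang, 2022; Zhan et al., 2022; Uehara et al., 2023). Mao (2023) avoids these by giving the learner a covering distribution, which must dominate the state occupancy of every $\varepsilon_c$-optimal policy. The resulting algorithm, VOPR, has suboptimality $O(N^{-1/4})$ provided that $\varepsilon_c$ is at least this bound. That paper notes that its condition is stronger than single optimal concentrability and leaves the difference for future work.

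On the side of *lower bounds*, the counterexamples of Chen and Jiang (2022) and Mao (2023) defeat particular decision rules. The information-theoretic bounds of Foster et al. (2022) and Jia et al. (2024) give the learner no weight class. Mao et al. (2024) derive generic lower bounds from model realizability. Closest to us, Liu et al. (2026) show that $Q^\star$-realizability, Bellman completeness and single-policy coverage are insufficient. To our knowledge, none of these results answers the following question:

> *How far beyond the optimal policies must a covering distribution reach, and how many samples are lost when it falls short?*

We answer it with a lower bound for all learners and an algorithm that attains it. Table 1 shows the main special case.

**Table 1:** Sample size for accuracy $\varepsilon$ at coverage radius $\varepsilon_c$, with other parameters suppressed.

| Result | $\varepsilon\le\varepsilon_c$ | $\varepsilon>\varepsilon_c$ | Lower bound on the risk |
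|---|---|---|---|
| Mao (2023) | $\varepsilon^{-4}$ | $\varepsilon_c^{-4}$ | none |
| Here, $H=1,2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | matching |
| Here, $H=3,4$ | $\varepsilon^{-2}$ | $\varepsilon^{-4/3}\varepsilon_c^{-2/3}$ | matching |
| Here, $H=5,6$ | $\varepsilon^{-2}$ | $\varepsilon^{-8/7}\varepsilon_c^{-6/7}$ | matching |
| Here, $H=\infty$ | $\varepsilon^{-2}$ | $\varepsilon^{-1}\varepsilon_c^{-1}$ | matching up to logarithms |

This paper makes three contributions:

- (Section 3) We construct MDPs in which each undetectable mistake gives access to a larger one. This yields a lower bound for every coverage profile.
- (Section 4) We give a matching algorithm that needs to know neither the profile nor the horizon.
- (Section 4.3) We deduce that the $N^{-1/2}$ rate is attainable exactly when $\varepsilon_c\gtrsim N^{-1/2}$, and that learning is impossible when $\varepsilon_c$ is polynomially smaller than $1/N$.

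## 2 Preliminaries

Appendix A collects the notation.

**Markov decision processes.** An MDP $(\mathcal S,\mathcal A,P,R,\gamma,\mu_0)$ has finite but arbitrarily large state and action spaces. Rewards are deterministic and scaled to $[0,1-\gamma]$, so values lie in $[0,1]$. Policies may be randomized and history-dependent. We write $J_\pi$ for the return, $\mu_\pi=(1-\gamma)\sum_t\gamma^t\Pr_\pi(s_t=\cdot)$ for the state occupancy, and $f(s,\pi)=\sum_a\pi(a\mid s)f(s,a)$. With $g^\star=V^\star-Q^\star$, the performance difference lemma (Kakade and Langford, 2002) reads

$$J^\star-J_\pi=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[g^\star(s_t,a_t)].\tag{1}$$

For stationary $\pi$, the operator $P_\pi$ moves a state-action measure one step forward. Its adjoint is $P_\pi^\top f(s,a)=\mathbb E_{s'\sim P(s,a)}f(s',\pi)$.

A state is *terminal* if it is absorbing and its reward does not depend on the action. An MDP has *horizon $H$* if $s_H$ is terminal under every policy. The case $H=\infty$ imposes no restriction.

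**Learning with a covering distribution.** The learner receives $N$ independent tuples $(s,a,r,s')$, with $(s,a)$ drawn from an unknown $d^{\mathcal D}$. It also receives a distribution $d_c=\mu_c\times\pi_c$ and three classes of functions on $\mathcal S\times\mathcal A$. The following are the function class assumptions of Mao (2023).

**Assumption 1 (Weak realizability).** The classes $\mathcal Q,\mathcal W,\mathcal B$ have at most $2^L$ members each, where $L\ge1$. Their members take values in $[0,1]$, $[0,U_{\mathcal W}]$ and $[0,U_{\mathcal B}]$ respectively, and $\beta\pi_c$ is a policy for each $\beta\in\mathcal B$. We have $Q^\star\in\mathcal Q$. For some stationary $\pi_e^\star$ that is optimal at every state, there are $w^\star\in\mathcal W$ and $\beta^\star\in\mathcal B$ with

$$w^\star d^{\mathcal D}=(I-\gamma P_{\pi_e^\star})^{-1}(d_cQ^\star),\qquad \beta^\star\pi_c=\pi_e^\star .$$

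Mao (2023) also assumes that the data cover optimal rollouts from $d_c$:

$$(1-\gamma)(I-\gamma P_{\pi_e^\star})^{-1}d_c\le C_{\mathcal D}\,d^{\mathcal D}.\tag{2}$$

Our hard instances satisfy (2), and our upper bound does not need it.

**Coverage profiles.** A *profile* is a nondecreasing function $C:[0,1]\to[1,\infty)$ such that $C(\varepsilon)/\varepsilon$ is nonincreasing on $(0,1]$.

**Assumption 2 (Coverage).** Every policy satisfies $\mu_\pi\le C(J^\star-J_\pi)\,\mu_c$.

The *all near-optimal concentrability* of Mao (2023) requires $\mu_\pi\le C_c\mu_c$ whenever $J^\star-J_\pi\le\varepsilon_c$. It is a special case.

**Lemma 1 (From a radius to a profile).** For $\varepsilon_c\in(0,1]$, all near-optimal concentrability is equivalent to Assumption 2 with $C(\varepsilon)=C_c\max\{1,\varepsilon/\varepsilon_c\}$. In any MDP, the function $C^\circ(\varepsilon)=\sup\{\|\mu_\pi/\mu_c\|_\infty:J^\star-J_\pi\le\varepsilon\}$ is a profile whenever it is finite.

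**Minimax risk.** Let $\mathfrak R_H=\inf\sup\mathbb E[J^\star-J_{\hat\pi}]$. The infimum is over all learners, and the supremum is over horizon-$H$ instances satisfying Assumptions 1 and 2. Define

$$\eta=\sqrt{\frac{U_{\mathcal B}U_{\mathcal W}L}{N}},\qquad \rho_0=0,\qquad \rho_{k+1}=\min\Big\{1,\ \eta\sqrt{C(\rho_k)}\Big\}.\tag{3}$$

We write $\rho_k(\eta')$ for the same sequence with $\eta'$ in place of $\eta$.

**Lemma 2 (The iterates).**

(a) For $\lambda\ge1$, we have $\rho_k(\eta)\le\rho_k(\lambda\eta)\le\lambda^2\rho_k(\eta)$.

(b) The sequence increases to the unique fixed point $\rho_\infty$ of (3), and $\rho_\infty/\rho_{k+1}\le\sqrt{\rho_\infty/\rho_k}$ for $k\ge1$.

(c) For $\varepsilon\in(0,1)$, we have $\rho_\infty\le\varepsilon$ if and only if $N\ge U_{\mathcal B}U_{\mathcal W}L\,C(\varepsilon)/\varepsilon^2$.

## 3 From coverage to risk, the lower bound

**Theorem 1 (Lower bound for every profile).** Let $C(0)\ge8$, $U_{\mathcal B}\ge2$ and $U_{\mathcal W}\ge6/(1-\gamma)$. For every $N\ge1$ and every integer $1\le H\le L$,

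$$\mathfrak R_H\ \ge\ \frac{\gamma}{64}\Big(\frac{\gamma}{28}\Big)^{H}\rho_{\lceil H/2\rceil}.$$

The hard instances satisfy (2) with $C_{\mathcal D}=2(1-\gamma)U_{\mathcal W}$. They have a unique optimal action at each non-terminal state, and $\mathcal Q$ is closed under the Bellman optimality operator.

Section 3.1 explains the idea, Section 3.2 builds the instances, and Section 3.3 proves the theorem.

### 3.1 Why two mistakes are needed

Since $w^\star$ exists, the data cover what happens when one takes an action of positive value from $\pi_c$ and then acts optimally. A single such mistake therefore cannot escape the data. Two consecutive mistakes can.

Suppose a pair of mistakes costs about $\Delta$. The states behind it need $\mu_c$-mass only about $1/C(\Delta)$. If they receive correspondingly little data, a gap of about $\eta\sqrt{C(\Delta)}$ is undetectable there. That gap can guard a region with still less data. Each two time steps thus perform one iteration of (3).

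The construction must also conceal which actions lead deeper, both from the data and from the classes.

### 3.2 The hard instances

It suffices to treat odd $H=2k-1$, because $\mathfrak R_H$ is nondecreasing in $H$.

**Scales.** Put $m=\lfloor L/H\rfloor$ and $\eta_0^2=mU_{\mathcal B}U_{\mathcal W}/N$. Let $\lfloor x\rfloor_2$ be the largest power of two not exceeding $x$. Starting from $\Delta_0=0$, set

$$K_j=\lfloor C(\gamma\Delta_{j-1})\rfloor_2,\qquad \Delta_j=\tfrac18\min\{1,\eta_0\sqrt{K_j}\}.\tag{4}$$

The sequence $K_j$ is nondecreasing and is constant after its first repetition. Let $n\le k$ be the least index with $K_n=K_k$. Then $8\le K_1<\dots<K_n$ and $\Delta_n=\Delta_k$. For $j<n$, put $p_j=K_j/K_{j+1}\le\frac12$.

**States.** There are three terminal states $z_0,z_{1/2},z_1$, where $z_u$ pays $(1-\gamma)u$. The other states form $H'=2n-1$ layers

$$X_1,\ Y_1,\ X_2,\ \dots,\ Y_{n-1},\ X_n.$$

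Layers $X_j$ and $Y_j$ have *level* $j$, and $\mu_0$ is uniform on $X_1$. Each layer consists of $m$ *cells*. A cell of $X_j$ is a single state. A cell of $Y_j$ has $b/p_j$ states, where $b$ is a large integer.

An instance is specified by two choices:

- a sign $\theta_c\in\{+,-\}$ for each cell $c$;
- $b$ *marked* states in each cell of each $Y_j$. We write $M_j$ for the marked part of $Y_j$.

**Actions.** The actions are $+$, $-$ and *quit*. At a non-terminal state, quitting pays $0$ and leads to $z_0$. In cell $c$, call the action $\theta_c$ *right* and the opposite sign *wrong*. Both pay $(1-\gamma)/2$. At level $j$ they lead to

$$z_1\text{ with probability }\tfrac14-\Delta_j\mathbf 1\{\text{wrong}\},\qquad z_0\text{ with probability }\tfrac14+\Delta_j\mathbf 1\{\text{wrong}\}.$$

With the remaining probability $\frac12$, the process *continues* as follows.

| State | Right action | Wrong action |
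|---|---|---|
| $x\in X_j$, $j<n$ | uniform on $Y_j$ | uniform on $M_j$ |
| $y\in Y_j$ | uniform on $X_{j+1}$ with probability $p_j$, otherwise $z_{1/2}$ | uniform on $X_{j+1}$ if $y\in M_j$, otherwise $z_{1/2}$ |
| $x\in X_n$ | $z_{1/2}$ | $z_{1/2}$ |

Backward induction gives $V^\star=\frac12$ at all non-terminal states. At level $j$, the right action, the wrong action and quitting have $Q^\star$-values $\frac12$, $\frac12-\gamma\Delta_j$ and $0$.

**Covering distribution.** Let $\mu_c$ spread mass $1/K_j$ uniformly over each layer of level $j$. This uses mass at most $4/K_1\le\frac12$. Split the rest equally among the terminal states. At every state, $\pi_c$ gives each sign probability $1/U_{\mathcal B}$ and quits otherwise. Let $\pi_e^\star$ take the right action at non-terminal states and equal $\pi_c$ at terminal states.

**Data distribution.** Let $\nu=(I-\gamma P_{\pi_e^\star})^{-1}(d_cQ^\star)$. Give each cell-action pair the total mass

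$$d^{\mathcal D}(c,a)=\frac{2}{U_{\mathcal W}}\,d_c(c,a).$$

Within the cell, distribute this mass proportionally to $\nu(\cdot,a)$ if $a$ is a sign, and uniformly if $a$ is quit. Split the remaining mass equally among the terminal states, with actions drawn from $\pi_c$.

### 3.3 Dealing with arbitrary learners

The next three lemmas are proved in Appendix C.

**Lemma 3 (Coverage).** Every instance satisfies Assumption 2.

**Lemma 4 (Realizability).** There are classes $\mathcal Q,\mathcal W,\mathcal B$, common to all instances, for which Assumption 1 and Bellman completeness hold. Moreover, (2) holds with $C_{\mathcal D}=2(1-\gamma)U_{\mathcal W}$.

**Lemma 5 (Mistakes cannot be avoided).** Draw the signs and marked sets independently and uniformly. If $b$ is large enough, every learner has $\mathbb E[J^\star-J_{\hat\pi}]\ge2(\gamma/14)^{H'}\Delta_n$.

*Proof of Theorem 1.* Since $C$ is a profile, for all $j\ge0$,

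$$K_{j+1}\ge\tfrac12C(\gamma\Delta_j)\ge\tfrac{\gamma}{16}C(8\Delta_j).$$

Comparing (4) with (3) gives $8\Delta_k\ge\rho_k(\eta_1)$, where $\eta_1^2=\gamma\eta_0^2/16$. As $m\ge L/(2H)$, we have $\eta_1^2\ge\gamma\eta^2/(32H)$. Lemma 2(a) then yields $8\Delta_k\ge\gamma\rho_k/(32H)$. By Lemmas 3–5,

$$\mathfrak R_H\ge\frac{\gamma}{128H}\Big(\frac\gamma{14}\Big)^H\rho_k .$$

The theorem follows from $2H\le2^H$. ∎

## 4 Algorithm and analysis

We now show that Theorem 1 is sharp. Section 4.1 defines a loss that controls two steps at once. Section 4.2 bounds this loss, Section 4.3 derives the minimax rates, and Section 4.4 compares them with earlier results. The deferred proofs are in Appendix D.

### 4.1 A loss for two steps

Replace each logged reward by an independent variable in $\{0,1-\gamma\}$ with the same mean. A sample then has a law $d\otimes\kappa$ on a finite set, where $\kappa(s,a)$ is the conditional law of $(r,s')$.

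A *candidate* is a triple $\xi=(q,w,\pi)$ with $q\in\mathcal Q$, $w\in\mathcal W$ and $\pi=\beta\pi_c$ for some $\beta\in\mathcal B$, such that $\pi$ is greedy for $q$. Write $v=\max_aq(\cdot,a)$ and $g=v-q$. Let $\mathcal P_\xi$ be the set of laws $d\otimes\kappa$ satisfying

$$q(s,a)=\mathbb E_{\kappa(s,a)}[r+\gamma v(s')]\ \text{ for all }(s,a),\qquad wd=d_cq+\gamma P_\pi(wd),\tag{5}$$

where $P_\pi$ is built from $\kappa$. We discard candidates for which $\mathcal P_\xi$ is empty.

The set $\mathcal P_\xi$ is convex. Indeed, the kernel of a mixture is pointwise a mixture of the kernels, and the second equation is linear in the joint law. The true law $\mathbb P^\star$ lies in $\mathcal P_{\xi^\star}$ for $\xi^\star=(Q^\star,w^\star,\pi_e^\star)$.

Given a second candidate $\xi'=(q',w',\pi')$, put $\psi(s)=g(s,\pi')^2/v(s)$, with $\psi(s)=0$ if $v(s)=0$. Define

$$\Gamma_{\xi,\xi'}(\mathbb P)=\mathbb E_{\mu_c}\big[g(s,\pi')^2\big]+U_{\mathcal B}\,\mathbb E_{\mathbb P}\big[w(s,a)\,\mathbf 1\{g(s,a)>0\}\,\gamma\psi(s')\big].\tag{6}$$

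This loss is affine in $\mathbb P$. Its first term measures the mistakes of $\pi'$ under $\mu_c$. Its second term measures those made immediately after another mistake.

Where $g(s,a)>0$ we have $\pi(a\mid s)=0$, so (5) gives $wd=d_cq$. For $\mathbb P\in\mathcal P_\xi$, the second term therefore equals

$$U_{\mathcal B}\,\mathbb E_{d_c}\big[\mathbf 1\{g>0\}\,q\cdot\gamma\,\mathbb E_\kappa\psi(s')\big].\tag{7}$$

### 4.2 Finite-sample guarantee

The algorithm uses the Le Cam–Birgé test between two convex sets of laws, stated as Lemma 8 in Appendix B.

> **Algorithm 1: Selection by convex tests**
>
> **Input:** the dataset, $\mathcal Q,\mathcal W,\mathcal B$ and $d_c$. Set $\sigma^2=2^{14}\eta^2/(1-\gamma)$.
>
> 1. For all candidates $\xi,\xi'$ and integers $i\ge1$, form the convex set $\{\mathbb P\in\mathcal P_\xi:\Gamma_{\xi,\xi'}(\mathbb P)\ge i\sigma^2\}$. If it is nonempty, test it against $\mathcal P_{\xi'}$. If it wins, say that $\xi'$ is rejected at level $i$.
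> 2. Score each candidate by the largest level at which it is rejected, or by $0$ if there is none.
>
> **Output:** the policy $\hat\pi$ of a candidate with the smallest score.

Since $\Gamma$ is bounded, only finitely many tests are run.

**Theorem 2 (Matching upper bound).** Under Assumptions 1 and 2, on every instance of horizon $H\in\{1,2,\dots,\infty\}$, Algorithm 1 satisfies

$$\mathbb E[J^\star-J_{\hat\pi}]\le\frac{2^{16}}{(1-\gamma)^3}\,\rho_{\lceil H/2\rceil}.$$

**Proof sketch of Theorem 2.** The proof rests on two lemmas. The first turns the loss into the recursion (3).

**Lemma 6 (From the loss to suboptimality).** Let $\xi'$ be a candidate with policy $\pi'$, and let $\Gamma=\Gamma_{\xi^\star,\xi'}(\mathbb P^\star)$. Let $\delta_k$ be the suboptimality of following $\pi'$ for $2k$ steps and $\pi_e^\star$ afterwards. Under Assumption 2,

$$\delta_{k+1}\le\frac{\sqrt{2\,\Gamma\,C(\delta_k)}}{1-\gamma}.$$

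The second shows that a large loss is detectable. Write $\mathrm{Hel}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$.

**Lemma 7 (From Hellinger distance to the loss).** For all $\mathbb P\in\mathcal P_\xi$ and $\mathbb P'\in\mathcal P_{\xi'}$,

$$\Gamma_{\xi,\xi'}(\mathbb P)\le\frac{2^{11}U_{\mathcal B}U_{\mathcal W}}{1-\gamma}\,\mathrm{Hel}^2(\mathbb P,\mathbb P').$$

By Lemma 7, the tests select a candidate with loss $O(\sigma^2)$. Iterating Lemma 6 gives the theorem. Appendix D.3 has the details.

### 4.3 The minimax rate

Throughout this subsection, $C(0)\ge8$, $U_{\mathcal B}\ge2$ and $U_{\mathcal W}\ge6/(1-\gamma)$.

**Corollary 1 (Every profile).** For finite $H\le L$, we have $\mathfrak R_H\asymp\rho_{\lceil H/2\rceil}$, with constants depending only on $\gamma$ and $H$.

For the infinite horizon, let $\ell=\log_2(2\rho_\infty/\rho_1)$, which is at most $\log_2(2N)$. If $L\ge3+2\log_2\ell$, then for a constant $c_\gamma>0$,

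$$c_\gamma\,\ell^{-2\log_2(28/\gamma)}\,\rho_\infty\ \le\ \mathfrak R_\infty\ \le\ \frac{2^{16}}{(1-\gamma)^3}\,\rho_\infty .$$

*Proof.* The first claim and the upper bound are Theorems 1 and 2. The bound on $\ell$ follows from $\rho_1\ge N^{-1/2}$. For $k=1+\lceil\log_2\ell\rceil$, Lemma 2(b) gives $\rho_k\ge\rho_\infty/2$. Now apply Theorem 1 with $H=2k-1\le3+2\log_2\ell$. ∎

In view of Lemma 2(c), learning to accuracy $\varepsilon$ at infinite horizon is governed by $C(\varepsilon)$, the concentrability of *all* $\varepsilon$-optimal policies. At each finite horizon, the dependence on $U_{\mathcal B}$, $U_{\mathcal W}$ and $L$ is also exact.

**Corollary 2 (Every radius).** Take the profile of Lemma 1 and let $\zeta=\eta\sqrt{C_c}$. For $1\le k\le\infty$,

$$\rho_k=\min\Big\{1,\ \zeta\cdot\max\{1,\zeta/\varepsilon_c\}^{1-2^{1-k}}\Big\}.$$

Hence, for finite $H\le L$ and $\varepsilon$ below a constant depending on $(\gamma,H)$, the sample size necessary and sufficient for risk $\varepsilon$ is

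$$N\asymp\frac{C_cU_{\mathcal B}U_{\mathcal W}L}{\varepsilon^2}\,\max\Big\{1,\frac{\varepsilon}{\varepsilon_c}\Big\}^{\frac{2^k-2}{2^k-1}},\qquad k=\lceil H/2\rceil .$$

*Proof.* If $\zeta\le\varepsilon_c$, then $\rho_1=\zeta$ is a fixed point. Otherwise $\rho_k\ge\varepsilon_c$ and $\rho_{k+1}=\min\{1,\zeta\sqrt{\rho_k/\varepsilon_c}\}$ for $k\ge1$. The formula follows by induction. Solving for $N$ and applying Corollary 1 gives the second claim. ∎

With $\gamma,C_c,U_{\mathcal B},U_{\mathcal W}$ and $L\ge3$ held fixed, these results show how far the guarantee of VOPR can be improved.

1. **The rate.** The risk $\mathfrak R_\infty$ is always $\Omega(N^{-1/2})$. It is $O(N^{-1/2})$ if and only if $\varepsilon_c=\Omega(N^{-1/2})$. Necessity already follows from $H=3$.
2. **The radius.** The risk tends to zero if $N\varepsilon_c\to\infty$. If $\varepsilon_c=N^{-a}$ with $a>1$, then $\rho_k=1$ for some $k$ depending only on $a$. The risk then stays bounded away from zero once $L\ge2k-1$.
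3. **All-optimal concentrability.** Take $H=L=3$, $C_c=8$, $U_{\mathcal B}=2$, $U_{\mathcal W}=6/(1-\gamma)$ and $\varepsilon_c=N^{-3/2}$. Then $\rho_2=1$. For every $N$, every learner has constant risk, although all optimal policies are covered, $C_{\mathcal D}=12$, and each class has at most eight members. So the population result of Mao (2023, Lemma 2) has no uniform finite-sample counterpart, for any algorithm.

### 4.4 Comparison with related works

**Lower bounds with hidden states.** Hiding a random subset of a large layer is a device of Foster et al. (2022). Liu et al. (2026) combine it with a small gap that guards an uncovered decision, and we borrow that idea. Their data omit the optimal action at the decision reached after a bad initial action. Hence $w^\star$ does not exist there for a $d_c$ that charges both initial actions. Our instances must keep every optimal rollout from $d_c$ covered. This leads to the double mistake and to the increasing gaps (4), which produce the exponents in Table 1.

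**Upper bounds.** Lemma 6 refines the policy-switching induction of Mao (2023), which advances one step at a time within a fixed radius. The weight $w^\star$ originates in Uehara et al. (2023). Liu et al. (2026) improve the $\varepsilon^{-4}$ bound of that paper to $\varepsilon^{-2}$ for a regularized objective, whereas ours is unregularized. Our selection rule follows Le Cam (1986) and Birgé (1983). The second-moment recursion in Lemma 7 is in the spirit of Azar et al. (2013).

**Limitations.** Algorithm 1 is not computationally efficient. The constants are not sharp in $\gamma$ or $H$, and a polylogarithmic gap remains at infinite horizon. The lower bound uses independent transitions from an unknown $d^{\mathcal D}\ne d_c$. It does not settle the special case $d_c=d^{\mathcal D}$ or the case of trajectory data.

## 5 Conclusion and further work

Under weak realizability, the coverage of near-optimal policies determines the minimax risk through the recursion (3). Both the error and the required radius of VOPR can be reduced from $N^{-1/4}$ to $N^{-1/2}$. A smaller radius has an unavoidable cost, which grows with the horizon. It remains open how the recursion changes when the learner knows $d^{\mathcal D}$ or observes whole trajectories.

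## A Notations

| Symbol | Meaning |
|---|---|
| $C(\cdot)$ | coverage profile |
| $\eta$, $\rho_k$ | statistical scale and iterates in (3) |
| $K_j$, $\gamma\Delta_j$ | inverse covering mass and action gap at level $j$ |
| $X_j$, $Y_j$, $M_j$ | layers of level $j$, and the marked part of $Y_j$ |
| $m$, $H'$ | number of cells per layer, and number of layers |
| $\xi$, $\mathcal P_\xi$ | a candidate, and the sample laws consistent with it |
| $\Gamma_{\xi,\xi'}$ | the loss (6) |

## B Helper lemmas

### B.1 Proof of Lemma 1

State-action occupancies form a convex set, and each is attained by a stationary policy (Puterman, 1994, Sections 5.5 and 6.9). The return is linear in the occupancy.

Let $\pi$ have suboptimality $\varepsilon$ and let $\lambda\in(0,1]$. Mixing its occupancy with that of $\pi_e^\star$ gives a policy with suboptimality $\lambda\varepsilon$ and state occupancy at least $\lambda\mu_\pi$. Thus $\lambda C^\circ(\varepsilon)\le C^\circ(\lambda\varepsilon)$. Since $C^\circ$ is nondecreasing, this proves the second claim.

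Taking $\lambda=\varepsilon_c/\varepsilon$ for $\varepsilon>\varepsilon_c$ proves the forward direction of the first claim. The converse is immediate. ∎

### B.2 Proof of Lemma 2

A profile satisfies $C(x)\le\lambda^2C(y)$ whenever $x\le\lambda^2y$ and $\lambda\ge1$. Part (a) follows by induction.

Let $\Phi(x)=\min\{1,\eta\sqrt{C(x)}\}$. This map is positive and nondecreasing, and $\Phi(x)/\sqrt x$ is nonincreasing. In particular, $\Phi$ is continuous on $(0,1]$, so the iterates increase to a positive fixed point. Since $\Phi(x)/x$ is strictly decreasing, the fixed point is unique, and $\rho_\infty\le\varepsilon$ if and only if $\Phi(\varepsilon)\le\varepsilon$. This gives (c). Finally, $\rho_{k+1}/\sqrt{\rho_k}\ge\rho_\infty/\sqrt{\rho_\infty}$, which completes (b). ∎

### B.3 Two testing results

**Lemma 8 (Birgé, 1983; Le Cam, 1986, Section 16.4).** Let $\mathcal P,\mathcal P'$ be nonempty convex sets of laws on a finite set, with $\mathrm{Hel}^2(\mathbb P,\mathbb P')\ge t$ for all $\mathbb P\in\mathcal P$ and $\mathbb P'\in\mathcal P'$. There is a randomized test between them, based on $N$ independent samples, whose error probability is at most $e^{-Nt/2}$ under every law in $\mathcal P\cup\mathcal P'$.

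**Lemma 9 (Bretagnolle–Huber; see Tsybakov, 2009, Lemma 2.6).** Any two laws on a finite set satisfy $\sum\min\{p,p'\}\ge\frac12e^{-\mathrm{KL}(p\|p')}$.

## C Detailed proofs for Section 3

### C.1 Proof of Lemma 3

Fix a policy with suboptimality $\varepsilon$. Let $\alpha_j$ be $\gamma^{2j-2}$ times its probability of visiting $X_j$. Let $e_j$ be $\gamma^{2j-2}$ times its probability of taking a wrong action there. By (1), $e_j\le\min\{1,\varepsilon/(\gamma\Delta_j)\}$. The two monotonicity properties of $C$ give

$$K_{j+1}e_j\le C(\gamma\Delta_j)\min\Big\{1,\frac{\varepsilon}{\gamma\Delta_j}\Big\}\le C(\varepsilon).\tag{8}$$

Reaching $X_{j+1}$ from $X_j$ requires continuing twice. After a right action at $X_j$, the state in $Y_j$ is marked with probability $p_j$. From an unmarked state, a continuation reaches $X_{j+1}$ with probability at most $p_j$. Hence $\alpha_{j+1}\le\frac14(2p_j\alpha_j+e_j)$, and (8) gives

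$$K_{j+1}\alpha_{j+1}\le\tfrac12K_j\alpha_j+\tfrac14C(\varepsilon).$$

Since $K_1\alpha_1=K_1\le C(\varepsilon)$, induction yields $K_j\alpha_j\le C(\varepsilon)$ for all $j$.

The layer $X_j$ is always entered uniformly, so $\mu_\pi/\mu_c\le K_j\alpha_j\le C(\varepsilon)$ on it. For $y\in Y_j$,

$$\frac{\mu_\pi(y)}{\mu_c(y)}\le K_j|Y_j|\cdot\frac12\Big(\frac{\alpha_j}{|Y_j|}+\frac{e_j}{p_j|Y_j|}\Big)=\frac{K_j\alpha_j+K_{j+1}e_j}{2}\le C(\varepsilon).$$

Each terminal state has $\mu_c$-mass at least $\frac16$, so its ratio is at most $6\le C(\varepsilon)$. ∎

### C.2 Proof of Lemma 4

Put $\lambda_j=1/(U_{\mathcal B}K_j)$. In a layer of level $j$, the right pairs have total $d_c$-mass $\lambda_j$, and so do the wrong pairs.

Since $\pi_e^\star$ takes only right actions in the layers, $\nu=d_cQ^\star$ on their other pairs. Thus $\nu$ vanishes on quit pairs there. It is uniform on the wrong pairs of a layer, with total mass $f_j^-=\lambda_j(\frac12-\gamma\Delta_j)$. Its total mass $f$ on the right pairs satisfies $f(X_1)=\lambda_1/2$ and

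$$f(Y_j)=\frac{\lambda_j}2+\frac\gamma2\big(f(X_j)+f_j^-\big),\qquad f(X_{j+1})=\frac{\lambda_{j+1}}2+\frac{\gamma p_j}2\big(f(Y_j)+f_j^-\big).$$

As $p_j\lambda_j=\lambda_{j+1}$, induction gives $f\le\frac32\lambda_j$ at level $j$. These totals do not depend on the marked sets. They are divided equally among the cells, because $d_c$ and every continuation treat the cells equally.

By the definition of $d^{\mathcal D}$, the ratio $w^\star=\nu/d^{\mathcal D}$ equals $U_{\mathcal W}f/(2\lambda_j)$ on right pairs and $U_{\mathcal W}f_j^-/(2\lambda_j)$ on wrong pairs. Both are at most $\frac34U_{\mathcal W}$. On non-terminal quit pairs we take $w^\star=0$.

At a terminal state, both $\nu$ and $d^{\mathcal D}$ draw actions from $\pi_c$. The $\nu$-mass of that state is determined by the layer totals and is at most $1/(1-\gamma)$. Its data mass is at least $\frac16$. So $w^\star\le6/(1-\gamma)\le U_{\mathcal W}$ there.

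Take $\beta^\star=U_{\mathcal B}\mathbf 1\{\text{right}\}$ in the layers and $\beta^\star=1$ at terminal states. Each of $Q^\star,w^\star,\beta^\star$ then depends only on the signs. Listing them over all sign vectors gives classes of size at most $2^{mH'}\le2^L$. Every $q\in\mathcal Q$ has $\max_aq(\cdot,a)=V^\star$, so its Bellman backup is $Q^\star\in\mathcal Q$.

For (2), let $\bar\nu=(I-\gamma P_{\pi_e^\star})^{-1}d_c$. Non-terminal pairs with a signed action are reached only from pairs of the same kind, on which $Q^\star\ge\frac38$. Hence $\bar\nu\le\frac83\nu\le2U_{\mathcal W}d^{\mathcal D}$ on them. On non-terminal quit pairs, $\bar\nu=d_c=\frac12U_{\mathcal W}d^{\mathcal D}$. At terminal states, $\bar\nu\le\frac6{1-\gamma}d^{\mathcal D}$. ∎

### C.3 Proof of Lemma 5

We may assume that $\hat\pi$ never quits in a layer, since quitting earns nothing from then on.

**Step 1: a probe path.** Given the instance, draw states independently and uniformly from $X_1,M_1,X_2,\dots,M_{n-1},X_n$, independently of the data. Present them to $\hat\pi$ in order, with rewards $(1-\gamma)/2$. Let $\mathbf a\in\{+,-\}^{H'}$ be its actions, and let $E$ be the event that all of them are wrong.

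A real trajectory that keeps taking wrong actions and keeps continuing has the same transitions as the probe. So a real trajectory makes $H'$ consecutive mistakes with probability $2^{-(H'-1)}\Pr(E)$. Keeping only the last mistake in (1) gives

$$\mathbb E[J^\star-J_{\hat\pi}]\ge(\gamma/2)^{H'-1}\,\gamma\Delta_n\Pr(E).\tag{9}$$

**Step 2: only the cells matter.** Call the data and the probe states together the *record*. The *coarse record* replaces each non-terminal state by its cell.

Each sample or probe draw contains at most one state of $\bigcup_jY_j$. Given the instance, any particular such state appears in it with probability at most $1/b$. This is because the law is symmetric within the marked and unmarked parts of a cell, each of which has at least $b$ states. By independence, some state of $\bigcup_jY_j$ is repeated with probability at most $(N+H')^2/b$.

Given the signs and averaging over the marked sets, the law of the record is invariant under all permutations within cells. So, given the signs, the coarse record and the absence of repetitions, the labels in the $Y_j$ are uniform among assignments of distinct labels.

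When a repetition occurs, redraw the labels from that same distribution, which is possible for $b\ge N+H'$. This changes $\Pr(E)$ by at most $(N+H')^2/b$. In the modified experiment, $\mathbf a$ is a randomized function of the coarse record alone.

**Step 3: the law of the coarse record.** The probe cells are uniform and independent of the signs and the coarse data. The cell, action and reward of a sample have a law that does not depend on the signs.

The coarse continuation is also the same for right and wrong actions:

- From $X_j$ with $j<n$, it is a uniform cell of $Y_j$. From $X_n$, it is $z_{1/2}$.
- From a cell of $Y_j$, it is uniform on $X_{j+1}$ with probability $p_j$ and is $z_{1/2}$ otherwise. For the wrong action, this holds because $d^{\mathcal D}$ is uniform on the cell and a fraction $p_j$ of the cell is marked.

Thus a sign affects only the probabilities of $z_0$ and $z_1$ in samples from its own cell. At level $j$, flipping it changes the law of one such outcome by a KL divergence of at most $8\Delta_j^2$. In one direction this is the $\chi^2$ bound. In the other direction the divergence is $-\frac14\log(1-16\Delta_j^2)\le8\Delta_j^2$, since $\Delta_j\le\frac18$.

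**Step 4: no sign pattern can be excluded.** Let $c_1,\dots,c_{H'}$ be the probe cells. Condition on them, on the signs of all other cells, on the cell and action of every sample, and on the coarse outcomes of all samples except those with a signed action in a probe cell.

Let $N_t$ count the remaining samples in $c_t$, and let $o_t$ be their outcomes. Given the probe signs $\vartheta$, the $o_t$ are independent with laws $\mathbb Q_t^{\vartheta_t}$. Since $\sum_\vartheta\Pr(\mathbf a=-\vartheta\mid o)=1$, the conditional probability of $E$ in the modified experiment is

$$2^{-H'}\sum_{\vartheta,o}\Pr(\mathbf a=-\vartheta\mid o)\prod_t\mathbb Q_t^{\vartheta_t}(o_t)\ \ge\ 2^{-H'}\prod_t\sum_{o_t}\min\{\mathbb Q_t^+(o_t),\mathbb Q_t^-(o_t)\}.$$

By Lemma 9, this is at least $4^{-H'}\exp(-\sum_t8\Delta_{j(t)}^2N_t)$, where $j(t)$ is the level of $c_t$. At level $j$,

$$\mathbb EN_t=\frac{4N}{mU_{\mathcal B}U_{\mathcal W}K_j}=\frac4{\eta_0^2K_j},\qquad\text{so}\qquad 8\Delta_j^2\,\mathbb EN_t\le\frac12 .$$

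Jensen's inequality and Step 2 give $\Pr(E)\ge(4\sqrt e)^{-H'}-(N+H')^2/b$. Since $4\sqrt e<7$, this is at least $7^{-H'}$ for large $b$. Substituting into (9) completes the proof. ∎

## D Detailed proofs for Section 4

### D.1 Proof of Lemma 6

By (1), $\delta_k=\sum_{t<2k}\gamma^t\,\mathbb E_{\pi'}[g^\star(s_t,\pi')]$.

Define a policy $\tilde\pi$ as follows. It follows $\pi'$ before time $2k$. At time $2k$ it draws an action from $\pi'$, keeps it if $g^\star=0$, and otherwise uses $\pi_e^\star$. Afterwards it follows $\pi_e^\star$. Its suboptimality is $\delta_k$, so Cauchy–Schwarz and Assumption 2 give

$$\langle\mu_{\tilde\pi},f\rangle\le\sqrt{C(\delta_k)}\,\|f\|_{2,\mu_c}\quad\text{for every }f.\tag{10}$$

Consider the measures

$$\nu_0=\sum_{j=0}^k\gamma^{2j}\Pr\nolimits_{\pi'}(s_{2j}=\cdot),\qquad \nu_1=\sum_{j=0}^k\gamma^{2j+1}\Pr\nolimits_{\pi'}\big(s_{2j+1}=\cdot,\ g^\star(s_{2j},a_{2j})=0\big).$$

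By the construction of $\tilde\pi$, we have $\nu_0+\nu_1\le\mu_{\tilde\pi}/(1-\gamma)$. Put

$$F(s,a)=\mathbf 1\{g^\star(s,a)>0\}\,\gamma\,\mathbb E_{s'\sim P(s,a)}\,g^\star(s',\pi').$$

Splitting each odd time according to whether the preceding action was optimal gives

$$\delta_{k+1}=\langle\nu_0+\nu_1,\ g^\star(\cdot,\pi')\rangle+\langle\nu_0,\ F(\cdot,\pi')\rangle .$$

Since $g^\star(s',\pi')=\sqrt{V^\star(s')\psi(s')}$ and $\gamma\,\mathbb EV^\star(s')\le Q^\star(s,a)$, Cauchy–Schwarz gives

$$F^2\le\mathbf 1\{g^\star>0\}\,Q^\star\cdot\gamma\,\mathbb E\psi(s').$$

Also $\|F(\cdot,\pi')\|_{2,\mu_c}^2\le U_{\mathcal B}\,\mathbb E_{d_c}F^2$, because $\pi'\le U_{\mathcal B}\pi_c$. By (6) and (7),

$$\|g^\star(\cdot,\pi')\|_{2,\mu_c}^2+\|F(\cdot,\pi')\|_{2,\mu_c}^2\le\Gamma .$$

Applying (10) to these two nonnegative functions proves the lemma. ∎

### D.2 Proof of Lemma 7

Write $\mathbb P=d\otimes\kappa$ and $\mathbb P'=d'\otimes\kappa'$ as in (5). Let $h(s,a)=\mathrm{Hel}(\kappa(s,a),\kappa'(s,a))$. By the triangle inequality and data processing,

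$$\sqrt{\mathbb E_dh^2}=\mathrm{Hel}(d\otimes\kappa,d\otimes\kappa')\le\mathrm{Hel}(\mathbb P,\mathbb P')+\mathrm{Hel}(d',d)\le2\,\mathrm{Hel}(\mathbb P,\mathbb P').$$

The same bound holds with $d'$ in place of $d$.

Let $G=\sum_t(\gamma P_\pi^\top)^t$ and $u=Gh^2$. Define $G'$ and $u'=G'h^2$ in the same way from $\kappa'$ and $\pi'$. The second equation of (5) gives $\mathbb E_{d_c}[qu]=\mathbb E_d[wh^2]$, and likewise for $\xi'$. Hence

$$\mathbb E_{d_c}[qu]\le\tau,\qquad\mathbb E_{d_c}[q'u']\le\tau,\qquad\text{where }\tau=4U_{\mathcal W}\,\mathrm{Hel}^2(\mathbb P,\mathbb P').\tag{11}$$

**Step 1: a pointwise bound.** Let $D=(q-q')_+$, $D'=(q'-q)_+$ and $c_0=8/(1-\gamma)$. We claim that

$$D^2\le c_0\,qu,\qquad D'^2\le c_0\,q'u'.\tag{12}$$

Put $Z=r+\gamma v(s')$ and $Z'=r+\gamma v'(s')$, both in $[0,1]$. Let $\omega=\mathbb E_\kappa Z^2\ge q^2$ and $\bar r=\mathbb E_\kappa r$. Since $Z^2\le2r+\gamma^2v(s')^2$ and $v(s')^2\le\omega(s',\pi)$, we have $\omega\le2\bar r+\gamma^2P_\pi^\top\omega$. Applying $G$ and using $G\bar r=q$ gives $G\omega\le2q+\gamma G\omega$. Therefore

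$$G\omega\le\frac{2q}{1-\gamma}.$$

Next,

$$q-q'\le\mathbb E_\kappa(Z-Z')_++(\mathbb E_\kappa-\mathbb E_{\kappa'})\min\{Z,Z'\}.$$

The first term is at most $\gamma P_\pi^\top D$, because $v-v'\le D(\cdot,\pi)$. The second is at most $2h\sqrt\omega$, by the inequality $\kappa-\kappa'\le2\sqrt\kappa\,|\sqrt\kappa-\sqrt{\kappa'}|$ and Cauchy–Schwarz. Thus $D\le\gamma P_\pi^\top D+2h\sqrt\omega$. Iterating and using Cauchy–Schwarz again,

$$D\le2G(h\sqrt\omega)\le2\sqrt{u\cdot G\omega}.$$

This proves the first bound in (12). The second follows by symmetry.

**Step 2: the first term of $\Gamma$.** We have

$$g(s,\pi')=\big(v(s)-v'(s)\big)+\big(v'(s)-q(s,\pi')\big)\le D(s,\pi)+D'(s,\pi').$$

Both policies are at most $U_{\mathcal B}\pi_c$. So (11) and (12) give

$$\mathbb E_{\mu_c}[g(s,\pi')^2]\le2U_{\mathcal B}\,\mathbb E_{d_c}[D^2+D'^2]\le4c_0U_{\mathcal B}\tau .$$

**Step 3: the second term of $\Gamma$.** Fix $s$ and put $\bar q=q(s,\pi')$. By (12) and Cauchy–Schwarz,

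$$v-v'\le\sqrt{c_0\,v\,u(s,\pi)},\qquad v'-\bar q\le\sqrt{c_0\,v'\,u'(s,\pi')}.$$

Using $\sqrt x-\sqrt y\le(x-y)/\sqrt x$ for $x>y\ge0$, we obtain

$$\sqrt\psi\le2(\sqrt v-\sqrt{\bar q})=2(\sqrt v-\sqrt{v'})+2(\sqrt{v'}-\sqrt{\bar q})\le2\sqrt{c_0u(s,\pi)}+2\sqrt{c_0u'(s,\pi')}.$$

Also $\psi\le v\le1$. Therefore $\psi\le8c_0u(\cdot,\pi)+\phi$, where $\phi=\min\{1,8c_0u'(\cdot,\pi')\}$.

The inequality $\kappa\le2\kappa'+2(\sqrt\kappa-\sqrt{\kappa'})^2$ gives $\mathbb E_\kappa\phi\le2\,\mathbb E_{\kappa'}\phi+2h^2$. Since $u=h^2+\gamma\,\mathbb E_\kappa u(s',\pi)$ and $u'=h^2+\gamma\,\mathbb E_{\kappa'}u'(s',\pi')$, it follows that

$$\gamma\,\mathbb E_\kappa\psi\le8c_0u+16c_0u'.$$

We now distinguish two cases at each pair $(s,a)$.

- If $q\le2q'$, then $q\cdot\gamma\,\mathbb E_\kappa\psi\le8c_0qu+32c_0q'u'$.
- If $q>2q'$, we use $\gamma\,\mathbb E_\kappa\psi\le\gamma\,\mathbb E_\kappa v\le q$ instead. This gives $q\cdot\gamma\,\mathbb E_\kappa\psi\le q^2\le4D^2\le4c_0qu$.

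By (11), the quantity (7) is at most $40c_0U_{\mathcal B}\tau$. Adding Step 2,

$$\Gamma_{\xi,\xi'}(\mathbb P)\le44c_0U_{\mathcal B}\tau=\frac{1408\,U_{\mathcal B}U_{\mathcal W}}{1-\gamma}\,\mathrm{Hel}^2(\mathbb P,\mathbb P').$$

Since $1408\le2^{11}$, the lemma follows. ∎

### D.3 Proof of Theorem 2

There are at most $8^L$ candidates. By Lemma 7, the two sets in a test of level $i$ are at squared Hellinger distance at least $8iL/N$. By Lemma 8, that test errs with probability at most $e^{-4iL}$.

Let $\hat\xi$ be the selected candidate and put $\hat\Gamma=\Gamma_{\xi^\star,\hat\xi}(\mathbb P^\star)$. Fix $i\ge1$ and consider two events:

- $\xi^\star$ is not rejected at any level $j\ge i$;
- every $\xi'$ with $\Gamma_{\xi^\star,\xi'}(\mathbb P^\star)\ge i\sigma^2$ is rejected by the test indexed by $(\xi^\star,\xi',i)$.

If both hold, then $\hat\xi$ has score below $i$, and so $\hat\Gamma<i\sigma^2$. A union bound gives

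$$\Pr(\hat\Gamma\ge i\sigma^2)\le8^L\Big(\sum_{j\ge i}e^{-4jL}+e^{-4iL}\Big)\le3(8e^{-4})^{iL}\le3\cdot6^{-i}.$$

Let $\hat\imath$ be the least positive integer with $\hat\Gamma<\hat\imath\,\sigma^2$. Then $\mathbb E\,\hat\imath\le1+\frac35\le2$.

Put $\lambda^2=2^{15}\,\hat\imath/(1-\gamma)^3$. Lemma 6, applied to $\hat\xi$, gives $\delta_{k+1}\le\min\{1,\lambda\eta\sqrt{C(\delta_k)}\}$, with $\delta_0=0$. By induction and Lemma 2(a),

$$\delta_k\le\rho_k(\lambda\eta)\le\lambda^2\rho_k .$$

At finite horizon, $g^\star$ vanishes from time $H$ on, so $J^\star-J_{\hat\pi}=\delta_{\lceil H/2\rceil}$. At infinite horizon, $J^\star-J_{\hat\pi}=\lim_k\delta_k$. Taking expectations completes the proof. ∎
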